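# Cumulants of von Neumann entanglement entropy in non-integer dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known cumulant formulas of von Neumann entropy over the Hilbert-Schmidt ensemble can be evaluated when the subsystem dimensions $m$ and $n$ are not integers. We ask what the entropy actually does there. When $m$ and $n$ are non-real complex conjugates, or lie between the same two consecutive integers, the ensemble continues to a $z$-measure on the Thoma simplex. For these parameters, we obtain a closed formula for every cumulant of the entropy of the Thoma parameters. It does not come from substitution: for real pairs of this kind, the substituted joint moments of entropy and power sums belong to no probability law. Instead, derivatives in $n$ must be replaced by derivatives along the curve $\sin\pi m\,\sin\pi n=\mathrm{const}$. We also identify the polygamma coefficients of highest weight with joint cumulants of power sums. In particular, the coefficient of the squared trigamma function in the known fourth cumulant is three times the variance of the purity.

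## 1. Introduction and the main results

Random pure states are the usual model for the typical entanglement of a bipartite system. For subsystems of dimensions $m\le n$, the eigenvalues of the reduced density matrix follow the Hilbert-Schmidt ensemble [1]

$$f(\boldsymbol\lambda)\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^m\lambda_i^{n-m}.\tag{1}$$

Entanglement is measured by the von Neumann entropy $S=-\sum_i\lambda_i\ln\lambda_i$. We write $\kappa_l$ for its cumulants and $\psi_j=(\ln\Gamma)^{(j+1)}$ for the polygamma functions.

The first three cumulants were found in [1–4]. Huang, Wei and Collaku [5] obtained the fourth,

$$\kappa_4=-\psi_3(mn+1)+d_2\psi_3(n)+d_3\psi_2(n)+d_4\psi_1^2(n)+d_5\psi_1(n)+d_6.\tag{2}$$

The $d_i$ are rational in $m$ and $n$, and

$$d_2=\frac{(m+n)(m^2+5mn+n^2+5)}{(mn+1)(mn+2)(mn+3)},\qquad d_4=\frac{6(m^2-1)(n^2-1)}{(mn+1)^2(mn+2)(mn+3)}.\tag{3}$$

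Huang and Wei [6] later gave a recursion that produces a closed form at any order. Approaches through characters and difference equations appear in [7, 8]. These works treat an integer number $m$ of eigenvalues.

Two features of (2) prompt our question. First, the seventeen unsimplifiable bases of [5], which are built from sums of length $m$, all cancel, so the result makes sense for non-integer $m$. Second, $d_2$ and $d_4$ are symmetric in $m$ and $n$, while the formula as a whole is not. Is there a symmetric formula for non-integer dimensions, of which (2) is a degenerate case?

The ensemble itself has a known continuation. Under (1), the Schur function of a partition $\mu$ has mean

$$\mathbb E[s_\mu]=\frac{1}{(mn)_{|\mu|}}\prod_{(i,j)\in\mu}\frac{(m+j-i)(n+j-i)}{\operatorname{hook}(i,j)},\tag{4}$$

where $(x)_k$ is the Pochhammer symbol. The Thoma simplex consists of pairs of non-increasing, non-negative sequences $(\alpha_i)$, $(\beta_i)$ with total sum at most one. Symmetric functions are evaluated on it through the power sums

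$$p_1=1,\qquad p_k=\sum_i\alpha_i^k-\sum_i(-\beta_i)^k,\quad k\ge2.$$

Polynomials in the $p_k$ are dense in the continuous functions on the simplex. We call $(m,n)$ *admissible* in the following two cases.

- **(i)** $m$ is a positive integer and $n>m-1$ is real.
- **(ii)** $n=\bar m$ is not real, or $j<m,n<j+1$ for some integer $j$.

For an admissible pair, (4) determines a unique probability measure on the simplex, called the $z$-measure, and $\sum_i(\alpha_i+\beta_i)=1$ almost surely [9–11]. In case (i) this measure is (1), with $\beta=0$. In case (ii) all $\alpha_i$ and $\beta_i$ are almost surely positive [10, theorem V]. Up to exchanging $m$ and $n$ or changing both signs, no other pair with $mn>0$ makes (4) non-negative for all $\mu$ [13].

We extend the entropy by

$$S=-\sum_i\alpha_i\ln\alpha_i-\sum_i\beta_i\ln\beta_i.\tag{5}$$

This is the choice suggested by Schur-Weyl duality. The parameters are the row and column frequencies of a large Young diagram [14]. When finitely many are non-zero, (5) is the exponential growth rate of the dimension of the corresponding representation of the symmetric group.

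To state the results, put

$$a=m+n,\qquad N=mn,\qquad h=\Gamma(m)\Gamma(n),\qquad\sigma=\frac{\sin\pi m\,\sin\pi n}{\pi^2}.$$

Move the dimensions along the curve

$$a(u)=a+u,\qquad\sigma(u)=\sigma.\tag{6}$$

In case (i) we take the branch $(m,n+u)$. In case (ii), $\sigma$ is an entire function of $(a,N)$ with

$$\frac{\partial\sigma}{\partial N}=\frac{\sin\pi(m-n)}{\pi(m-n)}\ne0,\tag{7}$$

so (6) determines a holomorphic function $N(u)$ near $u=0$. Symmetric holomorphic functions of $(m,n)$ are then holomorphic in $u$, even when $m=n$. Write $D^j$ for the $j$-th derivative at $u=0$, and set

$$N_j=D^jN,\qquad\Lambda_j=D^j\ln h.$$

In case (i), $\Lambda_j=\psi_{j-1}(n)$.

With $U$ denoting Tricomi's confluent hypergeometric function, let

$$F(b,b';\zeta)=\zeta^bU(b,1+b-b',\zeta)\sim\sum_{k\ge0}\frac{(b)_k(b')_k}{k!\,(-\zeta)^k},\qquad\zeta\to\infty,\tag{8}$$

and

$$Y(\zeta)=\begin{pmatrix}F(-m,-n;\zeta)&-Nh\,\zeta^{-1}F(1+m,1+n;-\zeta)\\-h^{-1}\zeta^{-1}F(1-m,1-n;\zeta)&F(m,n;-\zeta)\end{pmatrix}.\tag{9}$$

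The series (8) defines $2\times2$ matrices $V_{l,k}$ by

$$\frac1{l!}(D^lY)Y^{-1}\sim\sum_{k\ge1}V_{l,k}\zeta^{-k},\qquad l\ge1.\tag{10}$$

Finally, put $R_0=N$ and

$$R_l=\sum(-1)^j\big(V_{l_1,k_1}\cdots V_{l_{j-1},k_{j-1}}V_{l_j,k_j+1}\big)_{11},\qquad l\ge1.\tag{11}$$

The sum runs over Dyck paths of length $2l$. Here $j$ is the number of peaks, and $l_1,k_1,\dots,l_j,k_j$ are the lengths of the successive ascents and descents.

**Proposition 1.** *For every admissible pair, the entropy (5) has finite moments of all orders. As formal power series,*

$$\mathbb E\big[e^{-sS}\big]=\sum_{k\ge0}\frac{\Gamma(N)\,c_ks^k}{\Gamma(N+k+s)},\qquad\sum_{k\ge0}c_kt^k=(1-t)\exp\sum_{l\ge1}\frac{R_l-R_{l-1}}{l}\,t^l.\tag{12}$$

Thus $\kappa_l$ is a finite expression in $R_1,\dots,R_l$ whose length does not depend on the dimensions. The kurtosis, for example, requires $1+2+5+14$ paths. At the first two orders we obtain the following.

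**Corollary 1.** *For every admissible pair,*

$$\kappa_1=\psi_0(N+1)-\Lambda_1-\frac{(a+1)N_1}{2N}+\frac12,\tag{13}$$

$$\begin{aligned}\kappa_2={}&-\psi_1(N+1)+\frac{a\Lambda_2}{N+1}\\&+\frac1{N(N+1)}\left[\frac{8N+(a+1)(a+2)}6N_2+\Big(\frac13-\frac{(a+1)^2}{4N}\Big)N_1^2-\frac{aN_1}3+\frac{7N}{12}\right].\end{aligned}\tag{14}$$

Table 1 lists the ingredients. There $\omega=Dm$ and $\omega'=D^2m$, which are found by differentiating (6):

$$\omega=\frac{\sin\pi m\,\cos\pi n}{\sin\pi(m-n)},\qquad\omega'=-\frac{\pi\sin\pi m\,\sin\pi n\,(\cos^2\pi m+\cos^2\pi n)}{\sin^3\pi(m-n)}.$$

**Table 1.** Ingredients of the first two cumulants. In case (ii), values at $m=n$ are taken by continuity.

| | Case (i) | Case (ii) |
|---|---|---|
| $N_1$ | $m$ | $\omega n+(1-\omega)m$ |
| $N_2$ | $0$ | $2\omega(1-\omega)-\omega'(m-n)$ |
| $\Lambda_1$ | $\psi_0(n)$ | $\omega\psi_0(m)+(1-\omega)\psi_0(n)$ |
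| $\Lambda_2$ | $\psi_1(n)$ | $\omega^2\psi_1(m)+(1-\omega)^2\psi_1(n)+\omega'(\psi_0(m)-\psi_0(n))$ |

In case (i), corollary 1 gives the known mean and variance. In case (ii), the mean is an affine combination of the two branches of Page's formula,

$$\kappa_1=\psi_0(mn+1)-(1-\omega)\Big(\psi_0(n)+\frac{m+1}{2n}\Big)-\omega\Big(\psi_0(m)+\frac{n+1}{2m}\Big).$$

The next result explains the symmetric coefficients (3). Assign weight $j$ to the variable $x_j$.

**Proposition 2.** *For every admissible pair and every $l\ge2$,*

$$(-1)^l\kappa_l=-\psi_{l-1}(N+1)+P_l(\Lambda_2,\dots,\Lambda_l).$$

*Here $P_l(x_2,\dots,x_l)$ is a polynomial of weight at most $l$. Its coefficients are polynomial in $a,N_1,\dots,N_l$ and rational in $N$, by the same expressions in both cases. Its part of weight $l$ is*

$$l!\,[s^l]\ln\mathbb E\exp\sum_{j=2}^l\frac{x_jp_js^j}{j!}.\tag{15}$$

*In particular, with $d_2$ and $d_4$ as in (3),*

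$$\kappa_4=-\psi_3(N+1)+d_2\Lambda_4+d_4\Lambda_2^2+(\text{terms of lower weight}),$$

*where $d_2=\mathbb E[p_4]$ and $d_4=3\operatorname{Var}(p_2)$.*

In case (i), the single coefficient of $\psi_{l-1}(n)$ was identified in [6, corollary 2]. Proposition 2 also locates the asymmetry of (2). At an integer point, the curve $\sigma=0$ consists of two crossing lines, and case (i) selects the one that keeps $m$ fixed.

Proposition 4 in section 2 extends proposition 1 to the joint moments of $S$ and all the sums $\sum_i\alpha_i^k$ and $\sum_i\beta_i^k$. In case (i), it expresses each joint moment of $S,p_2,p_3,\dots$ as a polynomial in the $\psi_j(n)$ and $\psi_j(mn)$, with coefficients rational in $m$ and $n$. Let $\mathbb E'$ be the linear functional obtained by substituting other values of $m,n$ into these expressions.

**Proposition 3.** *Suppose that $j<m,n<j+1$ for an integer $j$. Then $\mathbb E'[(S-f)^2]<0$ for some real polynomial $f$ in $p_2,p_3,\dots$. Hence the substituted expressions are not the joint moments of any real random variables.*

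At $m=n=\frac12$, the failure is visible in the variance alone. Substitution gives $\frac{2\pi^2}5-3-\psi_1(\frac54)\approx-0.249$, whereas the true values are

$$\kappa_1=\frac52-\frac\pi2-\ln2\approx0.236,\qquad\kappa_2=\frac{19}{15}-\psi_1\Big(\frac54\Big)\approx0.069.$$

For case (ii), the closest earlier result known to us is the mean of $\sum_i\alpha_i$, computed by Borodin and Olshanski [11, proposition 2.2]. Our derivation uses the matrix Whittaker kernel [12], its Riemann-Hilbert description [15], and the resolvent method of Its, Izergin, Korepin and Slavnov [16]. The main step is to make the parameter $u$ proportional to the spectral variable $\zeta$. This substitution is familiar from the self-dual Yang-Mills equations [17], and it is related to the derivative in $n-m$ used in [6].

Section 2.1 reduces the cumulants to the mean trace of a deformed ensemble, and section 2.2 writes that mean as an integral of a kernel. The integral is calculated in section 2.3. Section 2.4 evaluates the resulting sums and completes the proofs. The appendices contain the special-function facts and the proof of corollary 1.

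## 2. Derivation of the cumulants

Fix an admissible pair, so that $a$ is real and $N>0$. Series in $s$ and $t$ are formal. All expectations, integrals and estimates apply to them coefficient by coefficient.

### 2.1. Cumulant relation

Let $r$ be a gamma variable of shape $N$, independent of $(\alpha,\beta)$. Let $\mathcal X$ be the configuration of the non-zero points $r\alpha_i$ and $-r\beta_i$. Then $r=\sum_{x\in\mathcal X}|x|$, and the induced entropy is

$$T=\sum_{x\in\mathcal X}|x|\ln|x|=r\ln r-rS.\tag{16}$$

Finiteness of the moments of $T$ and $S$ is proved in section 2.2.

Take $\varepsilon\in\{0,1\}$ and functions $g_\pm$ that are holomorphic near $0$ and vanish there. Define

$$Q(s)=\mathbb E\exp\Big(-\varepsilon sS+\sum_ig_+(s\alpha_i)+\sum_ig_-(-s\beta_i)\Big),$$

$$G(t)=\exp\Big(\varepsilon tT+\sum_ig_+(tr\alpha_i)+\sum_ig_-(-tr\beta_i)\Big),\qquad\Phi(t)=\mathbb E[G(t)].$$

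We replace (6) by the more general deformation

$$a(u)=a+\varepsilon u,\qquad\sigma(u)=\sigma e^{g_+(u)+g_-(u)},\qquad h(u)=\Gamma(m(u))\Gamma(n(u))\,e^{g_+(u)}.\tag{17}$$

As before, $m(u)=m$ in case (i), and (7) guarantees a unique holomorphic $N(u)$ in case (ii). Let $Y(\zeta;u)$ be the matrix (9) with these values of $m,n,h$.

**Proposition 4.** *For every admissible pair, let $R_l$ be defined by (10) and (11) using the deformation (17). Then*

$$\ln\Phi(t)=\sum_{l\ge1}\frac{R_l-\varepsilon R_{l-1}}{l}\,t^l.\tag{18}$$

We first explain how $\Phi$ determines $Q$. By (16), $\Phi(t)=\mathbb E[r^{\varepsilon tr}Q(tr)]$. Integrating over $r$ gives

$$[t^l]\,\Phi(t)=[s^l]\,\frac{\Gamma(N+l+\varepsilon s)}{\Gamma(N)}\,Q(s).\tag{19}$$

This linear map is triangular, with non-zero diagonal entries $(N)_l$. For $\varepsilon=1$ it sends $s^k\Gamma(N)/\Gamma(N+k+s)$ to $t^k/(1-t)$, because $(N+k+s)_{l-k}$ is monic in $s$ of degree $l-k$. Therefore

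$$Q(s)=\frac{\Gamma(N)}{\Gamma(N+s)}\sum_{k\ge0}\frac{c_ks^k}{(N+s)_k},\qquad\sum_{k\ge0}c_kt^k=(1-t)\Phi(t)\qquad(\varepsilon=1).\tag{20}$$

Next, (16) gives $r\partial_rG=t\partial_tG+\varepsilon trG$. The coefficients of $G$ are polynomials in $r$ and $r\ln r$, so integration by parts against the gamma density yields $\mathbb E[r\partial_rG]=\mathbb E[(r-N)G]$. Hence

$$t\,\frac{\Phi'(t)}{\Phi(t)}=(1-\varepsilon t)R(t)-N,\qquad R(t):=\frac{\mathbb E[rG(t)]}{\Phi(t)}.\tag{21}$$

To prove proposition 4, it remains to show that $R(t)=\sum_lR_lt^l$.

### 2.2. Correlation kernel

For $x>0$, define the following functions in terms of the Whittaker function $W$:

$$\begin{aligned}A_\pm(x)&=x^{-1/2}W_{\frac{1\pm a}2,\frac{m-n}2}(x)=x^{\pm a/2}e^{-x/2}F(\mp m,\mp n;x),\\B_\pm(x)&=x^{-1/2}W_{\frac{-1\pm a}2,\frac{m-n}2}(x)=x^{\pm a/2-1}e^{-x/2}F(1\mp m,1\mp n;x).\end{aligned}$$

We use the theorem [12] that $\mathcal X$ is a determinantal process on $\mathbb R\setminus\{0\}$ whose kernel, for $x,y>0$, is

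$$\begin{aligned}\mathcal K(\pm x,\pm y)&=\frac{A_\pm(x)B_\pm(y)-B_\pm(x)A_\pm(y)}{\Gamma(\pm m)\Gamma(\pm n)\,(x-y)},\\\mathcal K(x,-y)=-\mathcal K(-y,x)&=\sqrt\sigma\,\frac{A_+(x)A_-(y)+NB_+(x)B_-(y)}{x+y}.\end{aligned}\tag{22}$$

In case (i), only the block on the positive axis survives, and it is the Laguerre Christoffel-Darboux kernel [11, remark 2.4].

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. Put $(e(x),\tilde e(x))=(e_1,e_2)$ for $x>0$ and $(e_2,e_1)$ for $x<0$. Define

$$w(x;u)=\begin{cases}e^{g_+(u)}x^{a+\varepsilon u}e^{-x},&x>0,\\\sigma e^{g_-(u)}|x|^{-a-\varepsilon u}e^{-|x|},&x<0,\end{cases}\qquad w(x)=w(x;0).$$

For functions of $\zeta$, subscripts $\pm$ denote boundary values from above and below the real axis. The following lemma is proved in appendix A.

**Lemma 1.** *The matrix $Y(\zeta;u)$ is holomorphic for $\zeta\notin\mathbb R$ and small $u$, and has determinant one. For real $x\ne0$,*

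$$Y_+(x;u)=Y_-(x;u)\big(I+2\pi\mathrm i\,w(x;u)\,e(x)\tilde e(x)^{\mathsf T}\big).\tag{23}$$

*At infinity, $Y$ has the expansion given by (8). There are $\nu\in\mathbb R$ and $0<\delta<\frac12$ such that, as $\zeta\to0$, the first column of $Y$ is $O(|\zeta|^{-\nu-\delta})$ and the second is $O(|\zeta|^{\nu-\delta})$. These estimates hold up to the real axis and may be differentiated in $u$ and $\zeta$.*

Since $\tilde e^{\mathsf T}e=0$, the column $Ye(x)$ and the row $\tilde e(x)^{\mathsf T}Y^{-1}$ are holomorphic across the half-axis containing $x$. At $u=0$, set

$$K(x,y)=\frac{\tilde e(y)^{\mathsf T}Y(y)^{-1}Y(x)e(x)}{x-y},\qquad v(x)=\sqrt{w(x)}\,Y(x)e(x).\tag{24}$$

For $x>0$ we have

$$v(x)=\begin{pmatrix}A_+(x)\\-B_+(x)/h\end{pmatrix},\qquad v(-x)=\sqrt\sigma\begin{pmatrix}NhB_-(x)\\A_-(x)\end{pmatrix}.$$

Using $\det Y=1$ and $\sigma Nh=1/(\Gamma(-m)\Gamma(-n))$, comparison with (22) gives

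$$\mathcal K(x,y)=\sqrt{w(x)w(y)}\,K(x,y)=\operatorname{sgn}(y)\,\frac{\det(v(y),v(x))}{x-y}.$$

Lemma 1 implies $|v(x)|+|xv'(x)|\le C|x|^{-\delta}e^{-|x|/3}$. If $\frac12\le x/y\le2$, apply the mean value inequality to the determinant. Otherwise use $|x-y|\ge\frac12\sqrt{|xy|}$. In both cases,

$$|\mathcal K(x,y)|\le C\,|xy|^{-1/2-\delta}e^{-(|x|+|y|)/3}.\tag{25}$$

The $k$-point correlation function is therefore at most $C_k\prod_i|x_i|^{-1-2\delta}e^{-2|x_i|/3}$. As $2\delta<1$, every sum $\sum_{x\in\mathcal X}|x|^l\,\big|\ln|x|\big|^j$ with $l\ge1$ has finite moments of all orders. In particular, so does $T$. By (16) and the independence of $r$, so does $S$.

Now put

$$1+\varphi(x)=\exp\big(\varepsilon t|x|\ln|x|+g_{\operatorname{sgn}x}(tx)\big),\qquad w_t=(1+\varphi)w.$$

Then $G=\prod_{x\in\mathcal X}(1+\varphi(x))$. The deformation (17) was chosen so that, on both half-axes,

$$w_t(x)=w(x;tx).\tag{26}$$

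The expansion of a multiplicative statistic of a determinantal process gives

$$\ln\Phi=\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{tr}(K\varphi w)^k,$$

where the traces denote cyclic integrals. Since $\varphi=O(t)$, each order in $t$ contains finitely many integrals, and they converge absolutely by (25). Replace $1+\varphi(x)$ by $(1+\varphi(x))(1+\eta|x|)$ and take the coefficient of $\eta$. This gives

$$R(t)=\int_{\mathbb R}|x|\,w_t(x)K_t(x,x)\,\mathrm dx,\qquad K_t:=\sum_{k\ge0}(-K\varphi w)^kK.\tag{27}$$

### 2.3. Calculation of integrals

We use the following consequence of Cauchy's theorem twice. Suppose that $f$ is holomorphic off $\mathbb R$ and continuous up to $\mathbb R\setminus\{0\}$ from each side, with an exponentially decaying jump $f_+-f_-=2\pi\mathrm i\,q$. Suppose also that $f=O(|\zeta|^{-2\delta})$ at zero and $f=f^{(1)}\zeta^{-1}+O(\zeta^{-2})$ at infinity. Then

$$f(\zeta)=\int_{\mathbb R}\frac{q(\xi)\,\mathrm d\xi}{\xi-\zeta},\qquad\int_{\mathbb R}q(\xi)\,\mathrm d\xi=-f^{(1)}.\tag{28}$$

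To see this, integrate around the upper and lower halves of an annulus. The small arcs contribute nothing in the limit because $2\delta<1$.

By (26), the series $Y(\zeta;t\zeta)$ satisfies (23) with the weight $w_t$. However, it is no longer normalized at infinity. To correct this, write

$$V(\zeta)=Y(\zeta;t\zeta)Y(\zeta)^{-1}=I+\sum_{l\ge1}t^lV_l(\zeta),\qquad V_l(\zeta)\sim\sum_{k\ge1}V_{l,k}\zeta^{l-k}.$$

Define matrix polynomials by

$$E_0=I,\qquad E_l=-\Big[\sum_{i=0}^{l-1}E_iV_{l-i}\Big]_{\ge0},\tag{29}$$

where the bracket keeps the non-negative powers of $\zeta$ in the expansion at infinity. Put

$$E=\sum_{l\ge0}t^lE_l,\qquad H=EV,\qquad Z=HY=E(\zeta)Y(\zeta;t\zeta).$$

By construction, $H=I+H^{(1)}\zeta^{-1}+O(\zeta^{-2})$ and $Z=I+Z^{(1)}\zeta^{-1}+O(\zeta^{-2})$. Since $Y_{11}=1-N/\zeta+O(\zeta^{-2})$, we have

$$Z^{(1)}_{11}=H^{(1)}_{11}-N.$$

The matrix $Z$ satisfies (23) with the weight $w_t$, and its columns obey the bounds of lemma 1 at zero. Each coefficient of $\det Z=\det E$ is a polynomial in $\zeta$, and $\det Z\to1$ at infinity. Hence $\det Z=1$.

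**Lemma 2.** *The kernel $K_t$ is given by the formula for $K$ in (24), with $Z$ in place of $Y$.*

*Proof.* Call the kernel so defined $\hat K$. The proof of (25) applies equally to $\sqrt{w(x)w(y)}\,\hat K(x,y)$.

The matrix $H=ZY^{-1}$ has jump $2\pi\mathrm i\,\varphi w\,Ze\tilde e^{\mathsf T}Y^{-1}$. Each term in an entry of $H$ is a product of a first-column entry and a second-column entry, so $H=O(|\zeta|^{-2\delta})$ at zero. Applying (28) to $H-I$, we obtain

$$\frac{H(\zeta)-H(\zeta')}{\zeta-\zeta'}=\int_{\mathbb R}\frac{Z(\xi)e(\xi)\,\tilde e(\xi)^{\mathsf T}Y(\xi)^{-1}}{(\xi-\zeta')(\xi-\zeta)}\,\varphi(\xi)w(\xi)\,\mathrm d\xi.$$

Multiply on the left by $\tilde e(y)^{\mathsf T}Z(\zeta')^{-1}$ and on the right by $Y(\zeta)e(x)$. Then let $\zeta\to x$ and $\zeta'\to y$. The singularities of the integrand at $\xi=\zeta$ and $\xi=\zeta'$ are removable because $\tilde e^{\mathsf T}e=0$, so the limit passes under the integral. The result is

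$$\hat K(x,y)-K(x,y)=-\int_{\mathbb R}K(x,\xi)\,\varphi(\xi)w(\xi)\,\hat K(\xi,y)\,\mathrm d\xi.$$

Since $\varphi=O(t)$, iteration gives the series defining $K_t$ in (27). ∎

Let $M=Z^{-1}\partial_\zeta Z$. By lemma 2, $K_t(x,x)$ equals $M_{21}(x)$ for $x>0$ and $M_{12}(x)$ for $x<0$. With $J=I+2\pi\mathrm i\,w_te\tilde e^{\mathsf T}$, we have $M_+=J^{-1}M_-J+J^{-1}J'$. The last term is off-diagonal, so

$$(M_+-M_-)_{11}=-2\pi\mathrm i\operatorname{sgn}(x)\,w_t(x)K_t(x,x).$$

The function $\zeta M_{11}=\zeta(Z_{22}Z_{11}'-Z_{12}Z_{21}')$ is $O(|\zeta|^{-2\delta})$ at zero. At infinity it equals $-Z^{(1)}_{11}\zeta^{-1}+O(\zeta^{-2})$. The second formula of (28) now evaluates the integral (27):

$$R(t)=-Z^{(1)}_{11}=N-H^{(1)}_{11}.\tag{30}$$

### 2.4. Evaluation of summations

**Proof of propositions 4 and 1.** Iterating (29) shows that $E_l$, for $l\ge1$, is the sum of the terms

$$(-1)^j\,V_{l_1,k_1}\cdots V_{l_j,k_j}\,\zeta^{\sum_i(l_i-k_i)}.$$

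Here all $l_i,k_i$ are positive, $l_1+\dots+l_j=l$, and every partial sum of the $l_i-k_i$ is non-negative.

The coefficient of $t^l$ in $H^{(1)}$ is the coefficient of $\zeta^{-1}$ in $\sum_{i<l}E_iV_{l-i}$. It is therefore a sum of the same products with sign $(-1)^{j-1}$, in which the proper partial sums are non-negative and the total is $-1$. This forces $k_j\ge l_j+1$. Lowering $k_j$ by one gives a bijection with Dyck paths of length $2l$.

By (30) and (11), $R(t)=\sum_lR_lt^l$, and (21) gives (18). Proposition 1 is the case $\varepsilon=1$, $g_\pm=0$, combined with (20). ∎

**Proof of proposition 2.** Take $\varepsilon=1$ and $g_+=-g_-=g$, where $g(u)=\sum_{j=1}^lx_ju^j/j!$. Then

$$Q(s)=\mathbb E\exp\Big(-sS+\sum_{j=1}^l\frac{x_jp_js^j}{j!}\Big).\tag{31}$$

The curve (17) is again (6). The only effect of $g$ is to replace each $\Lambda_j$ by $\Lambda_j+x_j$.

Since $(i\pm m)(i\pm n)=i^2\pm ia+N$, the expansion coefficients of $Y$ are polynomials in $a$ and $N$, multiplied by $h$ above the diagonal and by $h^{-1}$ below it. The factors $h^{\pm1}$ cancel in the diagonal entries of (11). Hence $R_1,\dots,R_l$ are universal polynomials in $a$, $N$, the $N_j$ and the $\Lambda_j+x_j$, with $j\le l$. By (18) and (20),

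$$l!\,[s^l]\ln Q(s)=-\psi_{l-1}(N+1)+P_l(\Lambda_1+x_1,\dots,\Lambda_l+x_l),$$

where the coefficients of $P_l$ have the stated form.

By (31), the left side is a polynomial in the $x_j$ of weight at most $l$. It does not involve $x_1$, because $p_1=1$ and $l\ge2$. Its terms of weight $l$ cannot involve $S$, so they are given by (15). Translating the variables changes none of these properties. We may therefore set the first argument of $P_l$ to zero, and taking $x=0$ gives the formula for $\kappa_l$.

For $l=4$, (15) equals $x_4\mathbb E[p_4]+3x_2^2\operatorname{Var}(p_2)$. Apply (4) to the expansions

$$p_2=s_2-s_{11},\qquad p_4=s_4-s_{31}+s_{211}-s_{1111},\qquad p_2^2=s_4-s_{31}+2s_{22}-s_{211}+s_{1111}.$$

This gives $\mathbb E[p_4]=d_2$ and

$$\mathbb E[p_2]=\frac a{N+1},\qquad\mathbb E[p_2^2]=\frac{(N+4)a^2+2(N+1)}{(N+1)(N+2)(N+3)}.$$

Since $(N+1)^2-a^2=(m^2-1)(n^2-1)$, we obtain $3\operatorname{Var}(p_2)=d_4$. ∎

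**Proof of proposition 3.** With $g$ as above, take $\varepsilon=1$ and

$$g_+(u)=g(u),\qquad g_-(u)=-g(u)+\ln\frac{\sin\pi(n+u)}{\sin\pi n}.$$

The solution of (17) is now $(m,n+u)$, with $h(u)=\Gamma(m)\Gamma(n+u)e^{g(u)}$. These are exactly the data that produce the formulas of case (i). Comparing coefficients in the $x_j$, we obtain, for every polynomial $f$ in the power sums,

$$\mathbb E'\big[fe^{-sS}\big]=\mathbb E\Big[fe^{-sS}\prod_i\frac{\sin\pi(n-s\beta_i)}{\sin\pi n}\Big].$$

The logarithm of the product is

$$-s\pi\cot(\pi n)\sum_i\beta_i-\frac{s^2\pi^2}{2\sin^2\pi n}\sum_i\beta_i^2+O(s^3).$$

Put $S^*=S+\pi\cot(\pi n)\sum_i\beta_i$. The terms up to order $s^2$ give

$$\mathbb E'\big[(S-f)^2\big]=\mathbb E\big[(S^*-f)^2\big]-\frac{\pi^2}{\sin^2\pi n}\,\mathbb E\sum_i\beta_i^2.$$

The subtracted quantity is strictly positive, since $\beta_1>0$ almost surely. Real polynomials in the power sums are dense in $L^2$, and $S^*\in L^2$. The first term can therefore be made arbitrarily small. ∎

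## 3. Conclusion

We have computed all cumulants of the entropy for the admissible continuation of the Hilbert-Schmidt ensemble, together with its joint moments with the row and column power sums. One formula covers both integer and non-integer dimensions. The known results arise on the branch of $\sin\pi m\,\sin\pi n=0$ that keeps $m$ fixed.

No sum of length $m$ occurs in the derivation. Multiplying the weight by $|x|^{t|x|}$ shifts an exponent of the Riemann-Hilbert problem, and restoring the normalization takes finitely many steps at each order in $t$.

Proposition 3 concerns joint moments. We have not determined whether the substituted cumulants of $S$ alone can belong to a probability law for some non-integer $m>1$.

## Appendix A. Proof of lemma 1

We use the following facts from [18, sections 13.2, 13.4 and 13.7]. The function $F(b,b';\zeta)$ is entire and symmetric in $b,b'$. The expansion (8) holds for $|\arg\zeta|\le5\pi/4$, locally uniformly in the parameters. Moreover,

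$$F(b,b';\zeta)=\frac1{\Gamma(b)}\int_0^\infty y^{b-1}e^{-y}\Big(1+\frac y\zeta\Big)^{-b'}\mathrm dy,\qquad\operatorname{Re}b>0,\quad|\arg\zeta|<\pi,\tag{A.1}$$

$$F(b,b';\zeta)=\frac{\Gamma(b'-b)}{\Gamma(b')}\,\zeta^b\,{}_1F_1(b;1+b-b';\zeta)+(b\leftrightarrow b'),\qquad b-b'\notin\mathbb Z.\tag{A.2}$$

**Jumps.** Let $x>0$ and $\operatorname{Re}b'<1$. At $\zeta=-x\pm\mathrm i0$, the last factor in (A.1) equals $(y/x-1)^{-b'}e^{\pm\mathrm i\pi b'}$ for $y>x$. Shifting $y$ by $x$ and using the reflection formula, we find

$$F(b,b';-x+\mathrm i0)-F(b,b';-x-\mathrm i0)=\frac{2\pi\mathrm i\,x^{b+b'-1}e^{-x}}{\Gamma(b)\Gamma(b')}\,F(1-b,1-b';x).$$

This extends to all $b,b'$ by analyticity. Apply it to the four entries of (9), first with $h=\Gamma(m)\Gamma(n)$. On the positive axis, the second column jumps by $2\pi\mathrm i\,x^ae^{-x}$ times the first. On the negative axis, the first column jumps by $2\pi\mathrm i\,\sigma|x|^{-a}e^{-|x|}$ times the second. Multiplying $h$ by $e^{g_+(u)}$ multiplies these two weights by $e^{g_+(u)}$ and $e^{-g_+(u)}$, respectively. Together with (17), this proves (23).

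**Estimates.** For every $\eta>0$, (A.2) gives

$$F(b,b';\zeta)=O\big(|\zeta|^{\min(\operatorname{Re}b,\operatorname{Re}b')-\eta}\big),\qquad\zeta\to0,\quad|\arg\zeta|\le5\pi/4,$$

locally uniformly in the parameters. Near $b-b'\in\mathbb Z$, this follows from the maximum principle on a small circle in $b$.

In case (ii), take $\nu=a/2$ and $\frac12|\operatorname{Re}(m-n)|<\delta<\frac12$. In case (i), the first column of $Y$ is a polynomial in $1/\zeta$ of degree at most $m$. There we take $\nu=\frac12(m+\min(m,n))$ and $m-\nu<\delta<\frac12$.

The estimates at zero and infinity are uniform for small complex $u$. They hold for the continuation of $Y$ from either half-plane to a sector extending $\pi/4$ beyond it on both sides. Cauchy's formula therefore justifies differentiation in $u$ and $\zeta$.

**Determinant.** By (23), $\det Y$ has no jump. It is $O(|\zeta|^{-2\delta})$ at zero, so the singularity there is removable. Since it tends to one at infinity, it is identically one. ∎

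## Appendix B. The first two cumulants

### B.1. Proof of corollary 1

Along the curve (6), write $L=(\partial_uY)Y^{-1}\sim\sum_{k\ge1}L_k\zeta^{-k}$. Then $V_{1,k}=L_k$ and $V_{2,3}=\frac12(DL_3+L_1L_2+L_2L_1)$. Formula (11) gives

$$R_1=-(L_2)_{11},\qquad R_2=-\tfrac12\big(DL_3+L_2L_1-L_1L_2\big)_{11}.$$

Since $\det Y=1$,

$$\begin{aligned}L_{11}&=(1+Y_{12}Y_{21})\,D\ln Y_{11}-Y_{12}Y_{21}\,D\ln Y_{12},\\L_{12}&=Y_{11}DY_{12}-Y_{12}DY_{11},\qquad L_{21}=Y_{22}DY_{21}-Y_{21}DY_{22}.\end{aligned}$$

The expansions needed are

$$\begin{aligned}\ln Y_{11}&=-\frac N\zeta-\frac{N(a-1)}{2\zeta^2}-\frac{N^2+N(a-1)(a-2)}{3\zeta^3}+\cdots,&Y_{22}&=1+\frac N\zeta+\cdots,\\Y_{12}&=-\frac{Nh}\zeta\Big(1+\frac{N+a+1}\zeta+\cdots\Big),&Y_{21}&=-\frac1{h\zeta}\Big(1-\frac{N-a+1}\zeta+\cdots\Big).\end{aligned}$$

They give, at every point of the curve near $u=0$,

$$\begin{aligned}(L_1)_{12}&=-h(N\Lambda_1+N_1),&(L_2)_{12}&=(a+1)(L_1)_{12}-hN(2N_1+1),\\(L_1)_{21}&=\Lambda_1/h,&(L_2)_{21}&=\big((a-1)\Lambda_1+2N_1-1\big)/h,\end{aligned}$$

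$$\begin{aligned}-(L_2)_{11}&=N\Lambda_1+\tfrac12\big((a+1)N_1+N\big)=R_1,\\-(L_3)_{11}&=2aN\Lambda_1+\tfrac13\big(8N+(a+1)(a+2)\big)N_1+\tfrac23aN.\end{aligned}$$

Consequently,

$$R_2=aN\Lambda_2+N\Lambda_1^2+\big(2N+(a+1)N_1\big)\Lambda_1+\frac{8N+(a+1)(a+2)}6N_2+\frac{N_1^2+(2a+3)N_1+N}3.$$

By (18), the first two cumulants of $T$ are $\kappa_1^T=R_1-N$ and $\kappa_2^T=R_2-R_1$. By (19),

$$\kappa_1=\psi_0(N+1)-\frac{\kappa_1^T}N,\qquad\kappa_2=-\psi_1(N+1)+\frac{\kappa_2^T-(\kappa_1^T)^2/N-2\kappa_1^T}{N(N+1)}.$$

Substituting $R_1$ and $R_2$ yields (13) and (14). ∎

### B.2. Remarks on special cases

At $m=n=\frac12$, the curve (6) is $m(u),n(u)=\frac12+\frac{1\pm\mathrm i}2u+O(u^3)$. Thus $N_1=\frac12$, $N_2=1$, $\Lambda_1=\psi_0(\frac12)$ and $\Lambda_2=0$. This gives the values quoted in section 1.

Two independent checks are available in case (ii). First, as $m=n\to0$, the moments (4) tend to those of the law in which $\alpha_1=1-\beta_1$ is uniform on $[0,1]$. Formulas (13) and (14) tend to $\frac12$ and $\frac7{12}-\frac{\pi^2}{18}$. These are the mean and variance of the binary entropy of a uniform variable.

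Second, take $\varepsilon=0$, $g_+=0$ and $g_-(u)=-u$ in proposition 4. The calculation above with $Da=0$ gives $R_1=N\Lambda_1+\frac12(a+1)N_1$, and hence

$$\mathbb E\sum_i\beta_i=\frac{\sin\pi m\,\sin\pi n}{\pi\sin\pi(m-n)}\left(\psi_0(m)-\psi_0(n)-\frac{(m-n)(m+n+1)}{2mn}\right).$$

This agrees with the formula of Borodin and Olshanski [10, theorem VI].
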